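# The Revenue Cost of Equal CPU Splitting in Pricing-Driven Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mobile edge computing (MEC) game of Yan, Bi, Duan and Zhang, a base station (BS) caches service programs, prices each of them, and splits its CPU equally among the tasks that wireless devices (WDs) offload. We determine by what factor the revenue can grow if the BS also chooses the CPU allocation. The offloaded tasks form one batch, the WDs play a symmetric Bayesian equilibrium, prices are optimized for each allocation policy, and revenue is counted before program acquisition costs. Let $\Lambda$ bound the ratio between program workloads. For dynamic policies, the worst-case gain over the equal split is at most $\gamma\ln\Lambda+4.3$, where $\gamma=0.5371\ldots$ is explicit. It is at least $\gamma\ln\Lambda$ if the valuation distribution may depend on the program, and at least $0.536\ln\Lambda$ under the original assumption of one regular distribution. For static partitions of the CPU, the worst-case gain is $(1+o(1))\ln\Lambda/(2\ln\ln\Lambda)$ in both settings. The worst-case gain of dynamic over static policies is exactly $2+\frac12\ln\Lambda$. For a common uniform distribution with a negative lower endpoint, the dynamic and static gains over the equal split have suprema $9/4$ and $25/16$, and the best static policy needs only one price.

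**Index Terms.** Mobile edge computing, service pricing, CPU allocation, game of incomplete information, worst-case analysis.

## I. Introduction

An edge server sells a reduction in delay. What a wireless device (WD) will pay therefore depends on how many other WDs offload and on how the server divides its CPU among them. Yan, Bi, Duan and Zhang [1] model this market as a two-stage game of incomplete information. The base station (BS) first caches programs and posts per-cycle prices. Each WD then decides whether to offload, knowing only the statistics of its competitors.

One decision is fixed in advance in [1]. When $m$ tasks are offloaded, each runs on a virtual machine with a $1/m$ share of the CPU. A light task then slows down a heavy one as much as another heavy task does. The BS can protect its heavy tasks by making light ones expensive, but it gives up business in doing so. This leads to our first question: *How far can the revenue of optimal differentiated pricing be improved if the BS may schedule its CPU freely?*

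A BS may be unable to resize or suspend a running virtual machine. It can still give the machines unequal sizes when it creates them. Our second question is: *How much of the improvement is available from a static partition of the CPU?*

We answer both questions in terms of the ratio $\Lambda$ between the largest and smallest workloads. Throughout, the offloaded tasks form one batch, equilibria are symmetric, and revenue is counted before acquisition costs. Our contributions are the following.

- *Gain from dynamic allocation:* No policy earns more than $\gamma\ln\Lambda+4.3$ times the optimal revenue of the equal split, where $\gamma=0.5371\ldots$. Examples with program-dependent valuations approach $\gamma\ln\Lambda$. Examples with a common regular distribution, as assumed in [1], approach $0.536\ln\Lambda$.
- *Gain from static allocation:* With either kind of valuations, the worst-case gain of static policies is $(1+o(1))\ln\Lambda/(2\ln\ln\Lambda)$. We also find the exact worst-case ratio between dynamic and static policies for every list of workloads. Its supremum is $2+\frac12\ln\Lambda$.
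- *Uniformly distributed valuations:* For the common uniform distribution studied in [1], the suprema of the dynamic and static gains are $9/4$ and $25/16$. In this case the uniform price of [1], combined with a square-root split of the CPU, earns at least as much as any differentiated prices under the equal split.

Sections II and III describe the model and the game. Section IV reduces the game to an optimization over offloading loads. Sections V and VI treat dynamic and static policies, Section VII treats the uniform distribution, and Section VIII concludes.

### A. Related Work

The closest work is [1], whose model and threshold equilibrium we use. Chen *et al.* [2] extend it to changing program popularity and keep the equal split. Tütüncüoğlu and Dán [3] let the operator choose prices, resources and cached applications together, and give hardness results and approximation algorithms. Jošilo and Dán [4] study offloading without prices under a cost-minimizing and a time-fair allocation. The square-root split appears in their work; see [5, Lemma 1]. We know of no earlier worst-case bound on the revenue lost to the equal split in the game of [1].

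Joint pricing and priority scheduling is a classical topic in queueing [6]. Worst-case guarantees are known for restricted *prices*. Kash, Key and Suksompong [7] show that one price per unit time earns at least half the revenue of length-dependent prices on a single server. Bergquist and Elmachtoub [8] compare static and state-dependent prices in queues. Here the prices are unrestricted and the *allocation policy* is restricted.

We borrow several tools. The optimality of shortest-job-first is due to Smith [9], and the factor of two for processor sharing on a batch to Motwani, Phillips and Torng [10]. Cole *et al.* [11] express total completion time through an inner product, as we do in (3). Randomly shifted geometric partitions are standard in latency minimization [12]. The weights in Theorem 3 are those of Leinster and Willerton [13, Theorem 4] for the magnitude of a finite subset of the line. Proposition 7.1 parallels the network-independent prices found for symmetric linear externalities in [14], [15].

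## II. System Model

### A. Service Programs and WDs' Valuations

A BS with CPU frequency $f^c$ serves $M\ge2$ WDs. Each WD has one task, which requires program $j$ with probability $q_j>0$. A type-$j$ task takes $L_j>0$ CPU cycles and can be offloaded only if program $j$ is cached.

As in [1], the valuation of a type-$j$ WD $i$ is $\theta_i=(\tau_i^l-\tau_i^u)/L_j$, where $\tau_i^l$ is its local execution time and $\tau_i^u$ its uploading time. Types and valuations are private and independent across WDs. Given type $j$, the valuation has distribution function $F_j$.

***Assumption 1 (general valuations):*** Each $F_j$ has a finite mean, is supported on an interval, and has a positive density in the interior of that interval.

***Assumption 2 (common regular valuations):*** In addition, all $F_j$ equal one distribution $F$ with density $f$, and $\theta-(1-F(\theta))/f(\theta)$ is increasing in the interior of the support.

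Assumption 1 is always in force. Assumption 2 is the setting of [1], and we say explicitly when it is imposed.

### B. Computation Model at the BS

The offloaded tasks form a batch $\mathcal B$, and all are available when processing starts. Thus, as in [1], processing times do not depend on uploading times.

A *dynamic policy* gives each task a time-varying frequency, with total at most $f^c$, and completes every task. It may randomize and may use the types in the batch, but not the identities of the WDs. A policy is *static* if each task keeps one frequency from the start of the batch until its completion.

Under each of the next three policies, the expected processing time of a type-$j$ task is $L_j/f^c$ plus $\lambda_{jk}/f^c$ for every other type-$k$ task in the batch.

- The *equal split* of [1] gives each task frequency $f^c/|\mathcal B|$. Here $\lambda_{jk}=L_j$.
- The *square-root split* uses fixed frequencies proportional to $\sqrt{L_j}$. Here $\lambda_{jk}=\sqrt{L_jL_k}$.
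- *Shortest-job-first* (SJF) runs one task at a time and breaks ties uniformly at random. Here $\lambda_{jk}$ is $L_k$, $L_k/2$ or $0$ when $L_k$ is smaller than, equal to or larger than $L_j$, respectively.

## III. Two-Stage Game Formulation with CPU Allocation

### A. WDs' Problem in Stage II

The WDs observe the policy and the per-cycle prices $\pi_j\in[0,\infty]$. Uncached programs have infinite price. Let $T_j$ be the expected processing time of a type-$j$ WD that offloads. The WD offloads if and only if $\theta_i\ge\pi_j+T_j/L_j$.

Following [1], we consider symmetric Bayesian equilibria. Their offloading probabilities satisfy

$$s_j=1-F_j(\pi_j+T_j/L_j),\tag{1}$$

where $T_j$ is computed with the other WDs using the same probabilities.

### B. BS' Problem in Stage I

Fix a cached set and label its programs so that $L_1\ge\dots\ge L_N$. Let $V_E$ be the largest expected equilibrium revenue under the equal split, over all prices. This is the revenue of optimal differentiated pricing in [1]. Let $V_S$ and $V_D$ be the largest revenues when the BS also chooses a static or a dynamic policy. Then $V_E\le V_S\le V_D$.

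We study

$$\Gamma_D(\Lambda)=\sup\frac{V_D}{V_E},\qquad \Gamma_S(\Lambda)=\sup\frac{V_S}{V_E},$$

where the suprema range over all instances with $L_1/L_N\le\Lambda$ and $V_E>0$. The superscript "reg" restricts them to Assumption 2.

Our upper bounds hold for every cached set, and hence under any storage constraint. Let $U_E(\mathbf r)$ and $U_D(\mathbf r)$ be the optimal profits, including the caching decision, with acquisition costs $\mathbf r$. Then

$$U_D(\mathbf r)\le\Gamma_D\,U_E(\mathbf r/\Gamma_D),$$

and likewise for static policies. The costs must be rescaled because the equal split may exactly break even. Our lower bounds apply to profit when all programs fit in the cache and $\mathbf r=\mathbf 0$.

## IV. Analysis of the Offloading Equilibrium

Define the maximal load, the load and the net valuation quantile of program $j$ by

$$d_j=\frac{(M-1)q_j}{f^c},\qquad z_j=d_js_j,\qquad P_j(s)=F_j^{-1}(1-s)-\frac1{f^c}.$$

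Here $F_j^{-1}(0)$ is the lower end of the support. Each $P_j$ is decreasing. For $\mathbf 0\le\mathbf z\le\mathbf d$, put

$$G(\mathbf z)=\sum_jL_jz_jP_j(z_j/d_j),$$

where terms with $z_j=0$ are zero. Congestion is described by three quadratic forms:

$$Q_E(\mathbf z)=\Big(\sum_jz_j\Big)\Big(\sum_jL_jz_j\Big),\qquad Q_S(\mathbf z)=\Big(\sum_j\sqrt{L_j}\,z_j\Big)^2,\tag{2}$$

$$Q_D(\mathbf z)=\frac12\sum_{j,k}\min\{L_j,L_k\}z_jz_k=\frac12\int_0^\infty\Big(\sum_{j:L_j>t}z_j\Big)^2dt.\tag{3}$$

Comparing coefficients gives $Q_E\ge Q_S\ge2Q_D$ for nonnegative loads. From now on, revenue is measured in units of $Mf^c/(M-1)$.

***Lemma 4.1:*** For $X\in\{E,S,D\}$,

$$V_X=\max_{\mathbf 0\le\mathbf z\le\mathbf d}\{G(\mathbf z)-Q_X(\mathbf z)\}.\tag{4}$$

The square-root split attains $V_S$ and SJF attains $V_D$. Under these two policies and the equal split, each price vector has at most one symmetric equilibrium.

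*Proof:* Let $\ell_i$ be the workload of task $i\in\mathcal B$. The total processing time of the batch is at least

$$\frac1{f^c}\Big(\sum_i\ell_i+\sum_{i\ne i'}\kappa_X(\ell_i,\ell_{i'})\Big),\tag{5}$$

where the second sum is over ordered pairs and

$$\kappa_E(a,b)=\tfrac12(a+b),\qquad\kappa_S(a,b)=\sqrt{ab},\qquad\kappa_D(a,b)=\tfrac12\min\{a,b\}.$$

For the equal split, (5) is exact. For static frequencies $f_i$, the Cauchy–Schwarz inequality gives $\sum_i\ell_i/f_i\ge(\sum_i\sqrt{\ell_i})^2/f^c$. Under any policy, the $r$-th completion time is at least the sum of the $r$ smallest workloads divided by $f^c$. Summing over $r$ gives the case $X=D$.

By (1), $\pi_j+T_j/L_j\le P_j(s_j)+1/f^c$ whenever $s_j>0$. Before normalization, the revenue is therefore at most

$$M\sum_jq_js_jL_j\Big(P_j(s_j)+\frac1{f^c}\Big)-\mathbb E[\text{total processing time}].$$

By independence, the expectation of (5) is

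$$\frac M{f^c}\sum_jq_js_jL_j+\frac{Mf^c}{M-1}Q_X(\mathbf z).$$

Hence the normalized revenue is at most $G(\mathbf z)-Q_X(\mathbf z)$.

Conversely, finite means imply $sP_j(s)\to0$ as $s\to0$. The objective in (4) is thus upper semicontinuous and has a maximizer $\mathbf z$. Under the three named policies,

$$T_j=\frac{L_j}{f^c}+\sum_k\lambda_{jk}z_k.$$

Set $\pi_j=P_j(z_j/d_j)-L_j^{-1}\sum_k\lambda_{jk}z_k$ if $z_j>0$, and $\pi_j=\infty$ otherwise. Then (1) holds, and the revenue is $\sum_{j:z_j>0}L_jz_j\pi_j=G(\mathbf z)-Q_X(\mathbf z)$. No price is negative. Otherwise, setting that load to zero would remove a negative term without decreasing any other term.

For uniqueness, take two equilibria $\mathbf z,\mathbf z'$ with the same prices. By (1), $(z_j-z_j')(T_j-T_j')\le0$, with strict inequality if $z_j\ne z_j'$. For the square-root split and SJF, these products sum to $Q_X(\mathbf z-\mathbf z')$, which is nonnegative by (2) and (3). For the equal split, dividing the $j$-th product by $L_j$ and summing gives $(\sum_j(z_j-z'_j))^2\ge0$. In each case $\mathbf z=\mathbf z'$. ∎

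The forms themselves can differ by a polynomial factor. For workloads $(\Lambda,1)$ and loads $(\Lambda^{-1/2},1)$, we have $Q_E\ge\sqrt\Lambda$ and $Q_S=4$. A logarithmic revenue bound must therefore use the BS' ability to change the load through prices. The next lemma does so.

***Lemma 4.2 (thinning):*** Let $\mathbf z$ be feasible with $G(\mathbf z)$ finite. Put $p_j=P_j(z_j/d_j)$ if $z_j>0$ and $p_j=0$ otherwise. For all $\mathbf 0\le\boldsymbol\zeta\le\mathbf z$, $t\ge1$ and $X\in\{E,S\}$,

$$\sum_jL_jp_j\zeta_j\le tV_X+\frac{Q_X(\boldsymbol\zeta)}t.\tag{6}$$

*Proof:* Use the load $\boldsymbol\zeta/t$ in (4). Since $P_j$ is decreasing, $V_X\ge t^{-1}\sum_jL_jp_j\zeta_j-t^{-2}Q_X(\boldsymbol\zeta)$. ∎

Letting $t\to\infty$ shows that $V_E=0$ implies $V_D=0$. The condition $V_E>0$ thus excludes only trivial instances.

## V. Dynamic CPU Allocation

Let $w$ be the positive solution of

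$$2(\cosh w-1)=w,\tag{7}$$

which is unique because $(\cosh t-1)/t$ increases from $0$ to $\infty$. Put $\gamma=1/(2w)$. Numerically, $w=0.9308\ldots$ and $\gamma=0.5371\ldots$.

***Theorem 1:*** For every $\Lambda\ge1$,

$$\gamma\ln\Lambda\le\Gamma_D(\Lambda)\le\gamma\ln\Lambda+4.3,\qquad\Gamma_D^{\rm reg}(\Lambda)\ge0.536\ln\Lambda.$$

Both lower bounds hold for any fixed $M\ge2$ and $f^c$.

### A. Upper Bound on the BS' Revenue

We cut the optimal SJF load into pieces and apply Lemma 4.2 to each. Equation (7) lets us bound the pieces' total congestion under the equal split, on average, by the congestion of the whole load under SJF.

*Proof of the upper bound:* Let $\mathbf z$ attain $V_D$, and let $Z=\sum_jz_j$. Divide $(0,Z]$ into consecutive intervals of lengths $z_1,\dots,z_N$. On the $j$-th interval, set $L(u)=L_j$ and $p(u)=p_j$. Since $L(u)$ is nonincreasing,

$$Q_D(\mathbf z)=\frac12\int_0^Z\!\!\int_0^Z\min\{L(u),L(u')\}\,du'\,du=\int_0^ZuL(u)\,du.\tag{8}$$

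For an interval $J$, define

$$v(J)=\int_{J\cap(0,Z]}L(u)p(u)\,du,\qquad a(J)=|J|\int_{J\cap(0,Z]}L(u)\,du.$$

Applying (6) to the load contained in $J$ gives

$$v(J)\le tV_E+a(J)/t\qquad(t\ge1).\tag{9}$$

Draw $U$ uniformly from $[0,1)$. For $i\in\mathbb Z$, let $u_i=e^{w(i+U)}$ and $I_i=(u_{i-1},u_i]$, so that $|I_i|=(1-e^{-w})u_i$. The cell containing a fixed $u>0$ has right endpoint $ue^{wU'}$, with $U'$ uniform on $[0,1)$. By (7), its expected length is

$$u(1-e^{-w})\frac{e^w-1}{w}=u\,\frac{2(\cosh w-1)}w=u.$$

Together with (8), this yields

$$\mathbb E\sum_ia(I_i)=Q_D(\mathbf z).\tag{10}$$

Now set

$$u_-=\sqrt{V_E/L_1},\qquad u_+=\frac{2\sqrt{V_E/L_N}}{1-e^{-w}}.$$

The cells meeting $(0,Z]$ fall into four groups.

1. The cells with $u_i\le u_-$ form one interval $J$ of length at most $u_-$. By (9) with $t=1$, $v(J)\le V_E+u_-^2L_1=2V_E$.
2. Each cell with $u_-<u_i<u_+$ has $v(I_i)\le V_E+a(I_i)$. The expected number of these cells is at most $w^{-1}\ln(u_+/u_-)$.
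3. Each cell with $u_+\le u_i\le Z$ has $a(I_i)\ge|I_i|^2L_N\ge4V_E$. By (9) with $t=2$, $v(I_i)\le2V_E+a(I_i)/2\le a(I_i)$.
4. At most one cell remains, namely the one containing $Z$. It has $v(I_i)\le V_E+a(I_i)$.

The values of all cells sum to $G(\mathbf z)$. Taking expectations and using (10), we obtain

$$\frac{V_D}{V_E}=\frac{G(\mathbf z)-Q_D(\mathbf z)}{V_E}\le3+\frac1w\ln\frac2{1-e^{-w}}+\frac{\ln\Lambda}{2w}.$$

The middle term on the right is $1.283\ldots$, which proves the bound. ∎

### B. Construction of the Lower Bound

We use geometrically spaced workloads $L_j=e^{-2jh}$, $1\le j\le N$. Their unit is immaterial. Lighter programs will be more popular, and only their high-valuation WDs will offload.

For $c>0$ and $0\le\eta<1$, define

$$\psi_\eta(y)=c\big(\eta y+(1-\eta)\min\{y,1\}\big),$$

$$A(\mathbf y)=\Big(\sum_jy_je^{jh}\Big)\Big(\sum_jy_je^{-jh}\Big)=\sum_{j,k}y_jy_k\cosh((j-k)h),$$

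$$E_\eta=\sup_{\mathbf y\ge\mathbf 0}\Big\{\sum_j\psi_\eta(y_j)-A(\mathbf y)\Big\}.$$

***Lemma 5.1:*** Fix $M\ge2$, $N\ge1$, positive $f^c,h,c,\varepsilon$, and $\eta\in\{0,e^{-h}\}$. There are an instance with workloads $e^{-2jh}$ and a number $\beta>0$ such that

$$\frac{V_E}{\beta^2}\le E_\eta+\varepsilon,\qquad\frac{V_S}{\beta^2}\ge Nc-N^2-\varepsilon,\qquad\frac{V_D}{\beta^2}\ge Nc-\frac N2\coth\frac h2-\varepsilon.$$

For $\eta=0$, each $F_j$ is uniform on its own interval. For $\eta=e^{-h}$, the instance satisfies Assumption 2.

*Proof:* See Appendix A. ∎

The next lemma bounds the equal split over all loads, and hence over all prices and cached subsets. For a suitable $c$, nothing beats serving $K$ consecutive programs.

***Lemma 5.2:*** For an integer $K\ge1$, let

$$S=\frac{\sinh(Kh/2)}{\sinh(h/2)},\qquad c=2S\cosh(Kh/2).$$

Then $Kc-S^2>0$. If $\eta\cosh(Kh/2)\le1$, then $E_\eta\le Kc-S^2$ for every $N$.

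*Proof:* For $K$ consecutive integers with mean $\bar\jmath$ and any real $\xi$,

$$\sum_j\cosh(jh-\xi)=S\cosh(\bar\jmath h-\xi)\ge S.\tag{11}$$

Taking $\xi=\bar\jmath h$ shows that $S\le K\cosh(Kh/2)$. Hence $Kc\ge2S^2$, which proves the first claim.

Given $\mathbf y\ge\mathbf 0$ with $\mathbf y\ne\mathbf 0$, choose $\xi$ such that $\sum_jy_je^{jh-\xi}=\sum_jy_je^{\xi-jh}$. Then

$$A(\mathbf y)=\Big(\sum_jy_j\cosh(jh-\xi)\Big)^2\ge2S\sum_jy_j\cosh(jh-\xi)-S^2.$$

The function $y\mapsto\psi_\eta(y)-2Sy\cosh(jh-\xi)$ is linear on $[0,1]$. It is nonincreasing on $[1,\infty)$ because $c\eta\le2S$. Its maximum is therefore at $0$ or $1$, and

$$\sum_j\psi_\eta(y_j)-A(\mathbf y)\le S^2+\sum_{j\in\mathbb Z}\big(c-2S\cosh(jh-\xi)\big)_+.$$

The expression in parentheses is nonnegative for the $K$ integers with $jh-\xi\in[-Kh/2,Kh/2)$, and nonpositive for all others. By (11), the right side is at most $S^2+Kc-2S^2$. ∎

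*Proof of the lower bounds in Theorem 1:* Suppose that $K$, $h$ and $\eta\in\{0,e^{-h}\}$ satisfy

$$2(\cosh Kh-1)\ge K\sinh h,\qquad\eta\cosh(Kh/2)\le1.\tag{12}$$

Take $S$ and $c$ from Lemma 5.2. The first inequality is equivalent to $S^2/K\ge\frac12\coth(h/2)$, so

$$Nc-\frac N2\coth\frac h2\ge\frac NK(Kc-S^2).$$

Choose $N=\lfloor\ln\Lambda/(2h)\rfloor+1$, which ensures $L_1/L_N\le\Lambda$. By Lemmas 5.1 and 5.2, as $\varepsilon\to0$,

$$\liminf\frac{V_D}{V_E}\ge\frac NK\ge\frac{\ln\Lambda}{2Kh}.\tag{13}$$

For general valuations, fix $w'>w$ and take $\eta=0$ and $h=w'/K$. Since $K\sinh(w'/K)\to w'<2(\cosh w'-1)$, condition (12) holds for large $K$. Letting $w'\downarrow w$ in (13) gives $\Gamma_D(\Lambda)\ge\gamma\ln\Lambda$.

Under Assumption 2, take $K=8$, $h=0.1166$ and $\eta=e^{-h}$. With $x=Kh=0.9328$,

$$2(\cosh x-1)\ge x^2+\frac{x^4}{12}+\frac{x^6}{360}>0.935>8\sinh h.$$

Also $\cosh(x/2)\le e^{x^2/8}<e^{0.109}<e^h$. Thus (12) holds, and $1/(2x)>0.536$. ∎

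## VI. Static CPU Allocation

### A. Comparison with the Equal Split

***Theorem 2:*** For every $\Lambda\ge1$ and integer $n\ge1$, we have $\Gamma_S(\Lambda)\le n+\Lambda^{1/(2n)}$. As $\Lambda\to\infty$, both $\Gamma_S(\Lambda)$ and $\Gamma_S^{\rm reg}(\Lambda)$ equal

$$(1+o(1))\frac{\ln\Lambda}{2\ln\ln\Lambda}.$$

*Proof:* *Upper bound.* Let $\mathbf z$ attain $V_S$ and put $\rho=\Lambda^{1/(2n)}$. Partition the programs into $n$ groups, possibly empty, each with workload ratio at most $\rho^2$. Let $Y_i$ be the sum of $\sqrt{L_j}z_j$ over group $i$, and let $Y=\sum_iY_i$.

Within a group, $L_j\le\rho\sqrt{L_jL_k}$. The load of group $i$ therefore has $Q_E\le\rho Y_i^2$. By (6) with $t=1+Y_i\sqrt{\rho/V_E}$, this group contributes at most $V_E+2Y_i\sqrt{\rho V_E}$ to $G(\mathbf z)$. Hence

$$V_S\le nV_E+2Y\sqrt{\rho V_E}-Y^2\le(n+\rho)V_E.$$

Write $T=\ln\Lambda$. For large $T$, take $n=\lceil T/(2\ln(T/\ln^2T))\rceil$. Then $\rho\le T/\ln^2T$, and $n+\rho=(1+o(1))T/(2\ln T)$.

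*Lower bound.* Use Lemma 5.1 with $\eta=e^{-h}$ and $c=e^h$. With $m_j=\min\{y_j,1\}$, we have $\psi_\eta(y_j)=cm_j+(y_j-1)_+$. Moreover,

$$A(\mathbf y)\ge\sum_jy_j^2+2\cosh h\sum_{j<k}y_jy_k\ge\sum_j(y_j-1)_++c\sum_{j<k}m_jm_k.$$

The function $\sum_jm_j-\sum_{j<k}m_jm_k$ is multilinear on $[0,1]^N$. At a vertex with $r$ ones it equals $r-\binom r2\le1$. Thus $E_\eta\le c$, and the instances of Lemma 5.1 give

$$\sup\frac{V_S}{V_E}\ge N(1-Ne^{-h}).\tag{14}$$

Take $e^h=T$ and $N=\lfloor T/(2\ln T)\rfloor+1$. The workload ratio is at most $\Lambda$, and $Ne^{-h}\to0$. ∎

### B. Comparison with Dynamic Allocation

The remaining gap can be computed exactly for each list of workloads. Define

$$t_j=\frac{\sqrt{L_j}-\sqrt{L_{j+1}}}{\sqrt{L_j}+\sqrt{L_{j+1}}}\quad(1\le j<N),\qquad\mu=1+\sum_{j=1}^{N-1}t_j.$$

***Theorem 3:*** For fixed workloads, the supremum of $V_D/V_S$ over all other parameters is $2\mu$. Over all workload lists with ratio at most $\Lambda$, it is $2+\frac12\ln\Lambda$. Both suprema are unchanged if the valuations must follow a common exponential distribution.

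*Proof:* Let $R_{jk}=\min\{L_j,L_k\}/\sqrt{L_jL_k}$ and $y_j=\sqrt{L_j}z_j$. Then $Q_S=(\sum_jy_j)^2$ and $Q_D=\frac12\mathbf y^{\mathsf T}R\mathbf y$. By (3), $R$ is positive semidefinite.

Put $r_j=\sqrt{L_{j+1}/L_j}$ for $1\le j<N$, and $r_0=r_N=0$. Following [13], define

$$\omega_j=\frac1{1+r_{j-1}}+\frac1{1+r_j}-1\ge0.$$

These weights sum to $\mu$. Downward and upward induction on $j$, respectively, give

$$\sum_{k\ge j}R_{jk}\omega_k=\frac1{1+r_{j-1}},\qquad\sum_{k\le j}R_{jk}\omega_k=\frac1{1+r_j}.$$

Adding these and subtracting $\omega_j$ shows that $R\boldsymbol\omega=\mathbf 1$. By the Cauchy–Schwarz inequality,

$$Q_S=(\boldsymbol\omega^{\mathsf T}R\mathbf y)^2\le(\boldsymbol\omega^{\mathsf T}R\boldsymbol\omega)(\mathbf y^{\mathsf T}R\mathbf y)=2\mu Q_D.$$

Now (6) with $X=S$, $\boldsymbol\zeta=\mathbf z$ and $t=2\mu$ gives $G(\mathbf z)-Q_D(\mathbf z)\le2\mu V_S$. Appendix B gives exponential instances that approach equality.

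Finally, $t_j=\tanh(\frac14\ln(L_j/L_{j+1}))\le\frac14\ln(L_j/L_{j+1})$. Hence $2\mu\le2+\frac12\ln\Lambda$, and geometrically spaced workloads approach equality as $N\to\infty$. ∎

***Corollary 6.1:*** With $N$ programs and unrestricted workloads, the suprema of $V_S/V_E$ and $V_D/V_E$ are $N$ and $2N$, under either Assumption 1 or Assumption 2.

*Proof:* Apply (6) with $X=E$ to each program separately and sum. With $t=1$ we get $G\le NV_E+\sum_jL_jz_j^2\le NV_E+Q_S$. With $t=2$ we get $G\le2NV_E+Q_D$. For tightness, let $h\to\infty$ in (14), and let every ratio $L_j/L_{j+1}$ tend to infinity in Theorem 3. ∎

***Proposition 6.1:*** Suppose the BS always shares the whole CPU equally among the *unfinished* tasks. With optimal prices it earns at least $V_D/2$.

*Proof:* This policy has $\lambda_{jk}=\min\{L_j,L_k\}$. The pricing argument in Lemma 4.1 shows that it earns at least $\max\{G-2Q_D\}$. If $\mathbf z$ attains $V_D$, then $G(\mathbf z/2)-2Q_D(\mathbf z/2)\ge\frac12(G(\mathbf z)-Q_D(\mathbf z))$. ∎

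These results have two consequences for the design of the server.

- Every static policy can lose a logarithmic factor, even with exponential valuations. Heavy tails are not the cause.
- The unbounded loss disappears once the shares of finished tasks are reassigned. The scheduler does not need to know the workloads to do this.

## VII. Uniform Distribution of $\theta_i$

We now take the special case analyzed and simulated in [1]. All valuations are uniform on one interval $[\underline\theta,\bar\theta]$, with $\underline\theta<0$ and $\bar\theta>1/f^c$.

Let $\bar v=\bar\theta-1/f^c$. Measure loads and prices in units of $\bar v$, and divide revenue by $\bar v^2$. Then

$$G(\mathbf z)=\sum_jL_jz_j\Big(1-\frac{z_j}{\nu_j}\Big),\qquad\nu_j=\frac{(M-1)q_j}{f^c(\bar\theta-\underline\theta)}.\tag{15}$$

The upper limit on $z_j$ exceeds $\nu_j$, beyond which the $j$-th term is negative. We may therefore maximize over all $\mathbf z\ge\mathbf 0$.

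Every positive vector $\boldsymbol\nu$ occurs. To obtain it, take $q_j\propto\nu_j$ and $M-1>\sum_j\nu_j$. The width $\bar\theta-\underline\theta$ required by (15) then exceeds $1/f^c$, so both endpoint conditions can be met.

***Theorem 4:*** For these common uniform valuations,

$$V_S\le\frac{25}{16}V_E,\qquad V_D\le\frac94V_E.$$

Both constants are approached with two programs as their workload ratio tends to infinity.

*Proof:* *Upper bounds.* For $\ell\ge0$, define

$$H(\ell)=\sum_j\frac{\nu_j(L_j-\ell)_+^2}{4L_j}.$$

Given $\mathbf z\ge\mathbf 0$, let $B=\sum_jz_j\min\{L_j,\ell\}$. Maximizing each term of $G(\mathbf z)-B$ separately gives $G(\mathbf z)\le H(\ell)+B$.

For $\ell>0$, restrict the integral in (3) to $[0,\ell]$ and apply the Cauchy–Schwarz inequality. This gives $Q_S\ge2Q_D\ge B^2/\ell$. Maximizing over $B$, we obtain

$$V_S\le H(\ell)+\frac\ell4,\qquad V_D\le H(\ell)+\frac\ell2.\tag{16}$$

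These bounds also hold for $\ell=0$, where $B=0$.

Next fix $\delta\in(0,1)$ and consider the load

$$\zeta_j=\frac{\nu_j}2(1-\delta)\Big(1-\frac\ell{L_j}\Big)_+.$$

Choose $\ell=0$ if this gives $\sum_j\zeta_j\le\delta$. Otherwise choose $\ell>0$, by continuity, so that $\sum_j\zeta_j=\delta$. In both cases $\ell\sum_j\zeta_j=\ell\delta$.

Whenever $\zeta_j>0$, we have $1-\delta=(1-\delta)\ell/L_j+2\zeta_j/\nu_j$. Therefore

$$V_E\ge\sum_jL_j\zeta_j\Big(1-\delta-\frac{\zeta_j}{\nu_j}\Big)=\delta(1-\delta)\ell+(1-\delta)^2H(\ell).$$

For $\delta=1/5$ the right side is $\frac{16}{25}(H(\ell)+\ell/4)$. For $\delta=1/3$ it is $\frac49(H(\ell)+\ell/2)$. Since (16) holds for every $\ell$, both bounds follow.

*Tightness.* For $0<\alpha<1$, take $(L_1,L_2)=(\Lambda,1)$ and $(\nu_1,\nu_2)=(4\alpha/\Lambda,\Lambda)$. Under the equal split, a total load above $1$ earns nothing. A total load $\delta\le1$ earns at most $\alpha(1-\delta)^2$ from program 1 and $\delta(1-\delta)$ from program 2. Maximizing over $\delta$ gives $V_E\le1/(4(1-\alpha))$.

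Now take $z_1=2\alpha/\Lambda$ and let $\Lambda\to\infty$. With $z_2=1/2$ the static objective tends to $\alpha+1/4$. With $z_2=1$ the dynamic objective tends to $\alpha+1/2$. The resulting ratios are

$$4(1-\alpha)\big(\alpha+\tfrac14\big)=\tfrac{25}{16}\ \text{ at }\alpha=\tfrac38,\qquad4(1-\alpha)\big(\alpha+\tfrac12\big)=\tfrac94\ \text{ at }\alpha=\tfrac14.$$

This proves tightness. ∎

***Proposition 7.1:*** For these common uniform valuations and any cached set, the square-root split earns $V_S$ at the single price

$$\pi=\frac{\bar\theta}2-\frac1{2f^c}.$$

*Proof:* Let $\mathbf z$ maximize $G-Q_S$, and put $Y=\sum_j\sqrt{L_j}z_j$. The first-order conditions give

$$z_j=\nu_j\Big(\frac12-\frac Y{\sqrt{L_j}}\Big)_+.$$

Under the square-root split, the congestion delay per cycle of type $j$ is $Y/\sqrt{L_j}$. The display is therefore the equilibrium condition (1) at the normalized price $1/2$. ∎

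We draw two observations from this section.

- Proposition 6.3 of [1] finds that, of two cached programs, the lighter one should pay more per cycle. This differentiation compensates for the equal split. With the square-root split, the uniform price of [1, Proposition 5.2] is optimal and earns at least as much. The comparison holds for every cached set, so it also holds for profit with arbitrary acquisition costs.
- The static gain is small for the workloads simulated in [1]. Take $M=100$, $f^c=10^8$, valuations on $[-10^{-7},10^{-7}]$, workloads of $300$ and $200$ Mcycles, and popularities $0.4$ and $0.6$. Then $\boldsymbol\nu=(1.98,2.97)$. Solving the three quadratic programs in (4) gives $V_S/V_E\approx1.007$ and $V_D/V_E\approx1.79$.

## VIII. Conclusions

We have bounded how far CPU allocation can improve the revenue of optimal differentiated pricing in the batch model of [1]. The worst-case gain is logarithmic in the workload ratio for dynamic policies, and smaller by a factor of order $\ln\ln\Lambda$ for static ones. For the uniform valuations of [1], the gains are at most $9/4$ and $25/16$, and these constants are best possible.

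Two questions remain open. Under a common regular distribution, we have located the leading coefficient of the dynamic gain only between $0.536$ and $0.5372$. Also, our logarithmic examples use very unequal program popularities, and we have not determined the gains when popularities are comparable.

## Appendix A: Proof of Lemma 5.1

Write $z_j=\beta e^{jh}y_j$, with $\beta$ chosen below. Then

$$Q_E=\beta^2A(\mathbf y),\qquad Q_S=\beta^2\Big(\sum_jy_j\Big)^2,\qquad Q_D=\frac{\beta^2}2\sum_{j,k}y_jy_ke^{-|j-k|h}.$$

At $\mathbf y=\mathbf 1$, we have $Q_S=\beta^2N^2$. We also have $Q_D\le\beta^2\frac N2\coth\frac h2$, because $\sum_{i\in\mathbb Z}e^{-|i|h}=\coth(h/2)$.

Let $\beta^2g_j(y_j)$ be the $j$-th term of $G$. By Lemma 4.1, it suffices to make $\mathbf y=\mathbf 1$ feasible and to ensure

$$g_j(y)\le\psi_\eta(y)+\frac\varepsilon N\ \text{ for all feasible }y,\qquad g_j(1)\ge c-\frac\varepsilon N.\tag{17}$$

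*Case $\eta=0$:* Take $q_j\propto e^{jh}$ with sum one, and define $\beta$ by $d_j=\beta e^{jh}$. Then $s_j=y_j\in[0,1]$. Let $\sigma=\varepsilon/N$. For type $j$, let $\theta-1/f^c$ be uniform on $[\beta e^{jh}(c-\sigma),\,\beta e^{jh}c]$. This gives $g_j(y)=y(c-\sigma y)$, which satisfies (17).

*Case $\eta=e^{-h}$:* Fix $\sigma\in(0,1)$ and an integer $n\ge1$. Take $q_j\propto e^{jh}\sigma^{-j}$ with sum one, and define $\beta$ by $d_j=\beta e^{jh}\sigma^{-j}$. Then $s_j=\sigma^jy_j$, so $\mathbf y=\mathbf 1$ is feasible.

Let $b_1=ce^h$ and $b_i=c(e^{ih}-e^{(i-1)h})$ for $i\ge2$. Define

$$P(s)=\beta\sum_{i=1}^Nb_i\big(1+(s/\sigma^i)^n\big)^{-1/n}.$$

Let $F$ be the distribution of $1/f^c+P(s)$ for $s$ uniform on $(0,1)$. The function $P$ is bounded and smooth, with $P'<0$ on $(0,1)$. Hence $F$ satisfies Assumption 1 and has net quantile function $P$.

At $\theta=1/f^c+P(s)$,

$$\theta-\frac{1-F(\theta)}{f(\theta)}=\frac1{f^c}+\big(sP(s)\big)'=\frac1{f^c}+\beta\sum_ib_i\big(1+(s/\sigma^i)^n\big)^{-1-1/n}.$$

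This is strictly decreasing in $s$ and thus strictly increasing in $\theta$. Giving every program the distribution $F$ therefore satisfies Assumption 2.

For this distribution,

$$g_j(y)=e^{-jh}\sum_ib_i\,y\big(1+(y/\sigma^{i-j})^n\big)^{-1/n}.$$

For $a>0$, the quantity $y(1+(y/a)^n)^{-1/n}$ lies between $2^{-1/n}\min\{y,a\}$ and $\min\{y,a\}$. Splitting the sum into $i<j$, $i=j$ and $i>j$ gives

$$g_j(y)\le e^{-jh}\Big(y\sum_{i<j}b_i+b_j\min\{y,1\}\Big)+\sigma ce^{Nh}\le\psi_\eta(y)+\sigma ce^{Nh}.$$

The last step is an equality for $j\ge2$. For $j=1$ it uses $c\min\{y,1\}\le\psi_\eta(y)$.

Keeping only the terms with $i\le j$ gives $g_j(1)\ge2^{-1/n}c$. Thus (17) holds for small $\sigma$ and large $n$. ∎

## Appendix B: Proof of Tightness in Theorem 3

Fix the workloads and $\varepsilon>0$. Set

$$\Xi=\sum_je^{1/(\varepsilon\sqrt{L_j})},\qquad q_j=\frac{e^{1/(\varepsilon\sqrt{L_j})}}\Xi,\qquad\beta=\frac{M-1}{f^c\,\Xi}.$$

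Let all valuations be exponential with mean $\beta\varepsilon$. This distribution satisfies Assumption 2, and $P_j(s)=\beta\varepsilon\ln(1/s)-1/f^c$.

Write $z_j=\beta y_j/\sqrt{L_j}$. Then $s_j=(y_j/\sqrt{L_j})e^{-1/(\varepsilon\sqrt{L_j})}$, and

$$\frac{G}{\beta^2}=\sum_j\Big(y_j+\varepsilon\sqrt{L_j}\,y_j\ln\frac{\sqrt{L_j}}{y_j}-\frac{\Xi\sqrt{L_j}\,y_j}{M-1}\Big).$$

Since $y\ln(a/y)\le a$ and $Q_S=\beta^2(\sum_jy_j)^2$, we have

$$\frac{V_S}{\beta^2}\le\frac14+\varepsilon\sum_jL_j.$$

For small $\varepsilon$, the choice $\mathbf y=\boldsymbol\omega$ is feasible and has $Q_D=\beta^2\mu/2$. Choose $M-1\ge\Xi/\varepsilon$ and let $\varepsilon\to0$. At this load, $G/\beta^2\to\mu$, so $\liminf V_D/\beta^2\ge\mu/2$. Consequently $\liminf V_D/V_S\ge2\mu$. ∎
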